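# How much information must a good selection use? A sharp answer via generic chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Russo and Zou showed that a selection which uses little information about the data has little bias. An analyst also needs the selected result to be nearly the best one, and this limits how little information can be used. We determine that limit, up to universal constants, for every finite family of statistics whose noise is controlled by a metric. With $n$ samples and expected shortfall $\varepsilon$, the least possible worst-case information usage is of order $\Gamma^2/(n\varepsilon^2)$. Here $\Gamma$ is Talagrand's chaining functional $\gamma_{1,2/3}$, which can be arbitrarily larger than the functional $\gamma_2$ that governs uniform convergence. A nested version of Gibbs selection attains the limit. The same functional gives the sample complexity of replicable selection and the cost of concentrated differential privacy. For a single known Gaussian covariance on $m$ statistics, we determine the least bias within a factor of four and the least information usage within a factor of order $(\log\log m)^3$.

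## I. Introduction

An analyst who compares many results and reports the best one pays for the comparison with bias. Russo and Zou [1] bounded this bias by the mutual information between the choice and the data, which they call *information usage*. They proposed lowering it by randomizing the choice, and their simulations show that this costs accuracy. How much information must an accurate choice use, and how should one randomize when the candidates are related? Consider two analysts.

**Example 1.** *Mara screens $m$ unrelated biomarkers and wants one whose true effect is within $\varepsilon$ of the largest.*

**Example 2.** *Theo tunes a pipeline with $L$ stages. The first stage has a few settings that matter a great deal. Each later stage has many more settings, which matter less. He too wants to be within $\varepsilon$ of the best.*

Mara's problem is understood: information of order $(\log m)^2/(n\varepsilon^2)$ is sufficient and necessary [2], [3]. That formula ignores the similarity between Theo's pipelines, and we will see that it overstates his cost exponentially. The usual measure of complexity for correlated statistics, the expected maximum of the noise, understates it.

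This paper identifies the correct measure for an arbitrary pattern of similarity. Section II gives the model and Section III reviews earlier work. Section IV states matching upper and lower bounds, and Section V evaluates them in examples. Section VI constructs the optimal rule. All proofs are in the appendices.

## II. A Model of Accurate Selection

Let $M$ be a set of $m\ge2$ possible analyses, with a metric $d$. A dataset $D$ yields estimates $\phi=(\phi_t)_{t\in M}$ with means $\mu=\mathbf E\phi$ and noise $\xi=\phi-\mu$. We study two models.

- **Gaussian model.** The dataset is $\phi$, and $\mu\in\mathbb R^M$ is arbitrary. The noise is Gaussian with $\mathrm{Var}(\xi_s-\xi_t)\le d(s,t)^2/n$.
- **Sample model.** The dataset consists of $n$ i.i.d. records, and $\phi$ is their average. Each record is a function $f:M\to\mathbb R$ with $|f(s)-f(t)|\le d(s,t)$. The law of the records is arbitrary.

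A *selection rule* is a randomized map from $D$ to $T\in M$. Its *regret* is $\max_t\mu_t-\mathbf E\mu_T$, its *bias* is $\mathbf E\xi_T$, and its *information usage* is $I(T;D)$. The last equals the quantity $I(T;\phi)$ of [1] whenever the rule looks only at $\phi$.

**Example 1.** *For Mara, all distances equal one.*

**Example 2.** *For Theo, stage $j\le L$ has $2^{2^j}$ settings. Two pipelines that first differ at stage $j$ are at distance $2^{-j}$.*

**Other notions of stability.** A rule is *$\rho$-replicable* [4] if two runs with the same random seed on independent datasets disagree with probability at most $\rho$, for every data distribution. In the sample model, a rule is *$\eta$-private* if changing one record changes the law of $T$ by at most $\alpha\eta$ in the Rényi divergence $R_\alpha$, for all $\alpha\ge1$. This is zero-concentrated differential privacy [5].

Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

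## III. Related Work

The bound of [1] was extended to learning algorithms in [6] and combined with chaining in [7]. Those results bound the error of a given rule by its information usage. We ask for the least information usage among all accurate rules, a question raised for learning in [8].

Sharp answers are known for particular geometries. Attias et al. [9] treat stochastic convex optimization. Hopkins et al. [10] treat replicable mean estimation and relate it to the surface area of partitions. For unstructured finite classes, Bun et al. [2] obtain a replicable learner whose sample size grows as $\log^2m$.

The closest work is [3]. For choosing $\ell$ of $m$ independent Bernoulli means, it proves an information lower bound of order $\ell\log^2(m/\ell)/(n\varepsilon^2)$. It deduces the privacy lower bound of Steinke and Ullman [11], and a replicability lower bound that depends on $\rho$ through $1/(\rho\log(1/\rho))$. Our bounds hold for every metric space, and have the optimal dependence $1/\rho^2$.

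Several of our tools are borrowed. The rule is a nested logit model [12], and similar multilevel weights appear in online prediction [13] and in [14]. The lower bound integrates by parts against a prior, as in the fingerprinting method [11]. The reduction from metric spaces to trees follows Talagrand's partitioning argument [15, Section 2.9]. What is new is the characterization itself, together with the choices of temperatures and prior variances that make the two bounds meet.

## IV. The Information Required for Accurate Selection

An *admissible sequence* is a nested sequence of partitions $\mathcal A_0=\{M\},\mathcal A_1,\dots$ of $M$ with $|\mathcal A_k|\le2^{2^k}$. Write $A_k(t)$ for the cell of $\mathcal A_k$ containing $t$, and $\Delta(A)$ for the diameter of a set $A$. Minimizing over admissible sequences, define

$$
\gamma_2=\min\max_t\sum_{k\ge0}2^{k/2}\Delta(A_k(t)),
\qquad
\Gamma=\min\max_t\Big(\sum_{k\ge0}\big(2^k\Delta(A_k(t))\big)^{2/3}\Big)^{3/2}.
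$$

Note that $\gamma_2\le\Gamma$. Reporting the largest estimate has regret at most $C\gamma_2/\sqrt n$. Our main result covers every regret from this order upward.

**The functional $\Gamma$ is the price of accuracy.**

**Proposition 1.** *For every finite metric space $(M,d)$, every $n$ and every $\varepsilon>0$, the following hold.*

*(a) If $\varepsilon\ge C\gamma_2/\sqrt n$, there is a rule, depending only on $d$ and $\varepsilon$, that has regret at most $\varepsilon$ and*
$$I(T;D)\le\frac{32\,\Gamma^2}{n\varepsilon^2}$$
*for every distribution in either model.*

*(b) There is a noise covariance in the Gaussian model under which every rule with regret at most $\varepsilon$ for all $\mu$ has, for some $\mu$,*
$$I(T;D)\ge\frac{c\,\Gamma^2}{n\varepsilon^2}.$$
*This holds even if the rule knows the covariance.*

To see where the exponent $2/3$ comes from, view a selection as a sequence of increasingly fine choices. The $k$th choice is among about $2^{2^k}$ candidates at distance $\Delta_k$. Making it with regret $\varepsilon_k$ costs information $(2^k\Delta_k)^2/(n\varepsilon_k^2)$, as it does for Mara. The best division of the total regret takes $\varepsilon_k$ proportional to $(2^k\Delta_k)^{2/3}$. Part (b) says that no rule improves on this accounting, whatever the metric.

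**The same functional governs replication and privacy.** In the sample model $\mu$ is itself Lipschitz, so distances much smaller than $\varepsilon$ do not matter. Call a set *$r$-separated* if its distinct points are at distance at least $r$. Let $\Gamma_r$ be the largest value of $\Gamma$ over $r$-separated subsets of $M$. For small $r$ it equals $\Gamma$.

**Proposition 2.** *In the sample model, the following sample sizes are necessary and sufficient for a rule to have regret at most $\varepsilon$, and to meet the stated requirement, for every distribution.*

| Requirement | Necessary | Sufficient |
|---|---|---|
| $I(T;D)\le b$, where $b\le1$ | $c\,\Gamma_{C\varepsilon}^2/(\varepsilon^2b)$ | $C\,\Gamma_{\varepsilon/2}^2/(\varepsilon^2b)$ |
| $\rho$-replicable, where $\rho\le1/8$ | $c\,\Gamma_{C\varepsilon}^2/(\varepsilon^2\rho^2)$ | $C\,\Gamma_{\varepsilon/2}^2/(\varepsilon^2\rho^2)$ |
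| $\eta$-private | $c\,\Gamma_{C\varepsilon}/(\varepsilon\sqrt\eta)$ | $C\,\Gamma_{\varepsilon/2}/(\varepsilon\sqrt\eta)+C\gamma_2^2/\varepsilon^2$ |

The term $\gamma_2^2/\varepsilon^2$ is the usual sample size for uniform convergence, and does not depend on $\eta$.

## V. When Is the Price Large or Small?

### A. Estimates from metric entropy

Let $N(r)$ be the largest size of an $r$-separated subset of $M$, and put $H=\max_r r\log N(r)$.

**Proposition 3.**
$$
\frac H2\le\Gamma\le CH(\log\log 4m)^{3/2},
\qquad
\Gamma^{2/3}\le C\int_0^\infty(\log N(r))^{2/3}\,r^{-1/3}\,dr .
$$

For Mara this gives $\Gamma\asymp\log m$. For Theo, $H$ and $\gamma_2$ are bounded and $\log m\asymp2^L$. His pipelines form a separated tree of size of order $L$, in the sense of Appendix C, and so $\Gamma\asymp L^{3/2}$. He needs information of order $L^3/(n\varepsilon^2)$, where counting candidates would suggest $4^L/(n\varepsilon^2)$.

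### B. Uniform convergence does not make selection stable

Suppose $M$ has diameter of order one and $\log N(r)\asymp r^{-p}$ on the scales from $\varepsilon/2$ up to a constant. Proposition 3 gives $\Gamma_\varepsilon\asymp1$ for $p<1$, and $\Gamma_\varepsilon\asymp\varepsilon^{1-p}$ for $p>1$. In the sample model, selection with bounded information usage, or with a fixed level of replicability, therefore has sample complexity

$$n\asymp\varepsilon^{-2}\quad(p<1),\qquad n\asymp\varepsilon^{-2p}\quad(p>1).$$

Unconstrained selection needs only $O(\varepsilon^{-2})$ samples for all $p<2$. When $1<p<2$, every rule that attains this rate uses information of order at least $n^{p-1}$ on some distribution.

### C. Bias and information for a single covariance

Proposition 1 concerns all noise compatible with a metric. The next result concerns one covariance.

**Proposition 4.** *Fix centered Gaussian noise $\xi$ with $\mathrm{Var}(\xi_s-\xi_t)=d(s,t)^2/n$, and let $w=\mathbf E\max_t\xi_t$. Consider rules that know the covariance and have regret at most $\varepsilon$ for all $\mu$.*

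*(a) If $\varepsilon\ge w$, their least worst-case bias lies between $w^2/(4\varepsilon)$ and $w^2/\varepsilon$.*

*(b) Each of them has $I(T;\phi)\ge cH^2/(n\varepsilon^2)$ for some $\mu$.*

By Proposition 3, the rule of Proposition 1 is thus optimal within a factor $C(\log\log4m)^3$ for every individual covariance.

Russo and Zou asked when information usage approximates bias tightly. For optimal rules, Proposition 4 reduces this to a comparison of two geometric quantities. The least bias is of order $w^2/\varepsilon$. The least bias that their inequality can certify, with $\sigma=\Delta(M)/\sqrt n$, is $\Delta(M)H/(n\varepsilon)$, up to the $\log\log$ factor. The two agree for Mara. They differ by a polynomial factor in the setting of Section V-B with $1<p<2$.

### D. Classification

In the classification model of [1], the inputs $x_1,\dots,x_n$ are fixed and the labels $Y_i\in\{-1,1\}$ are independent. It is shown there that any choice from a class of VC dimension $\nu\le n$ uses at most $\nu\log(en/\nu)$ information about the labels.

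**Corollary 1.** *If $\varepsilon\ge C\sqrt{\nu/n}$, some rule selects a classifier with expected excess error at most $\varepsilon$ and information usage at most $C\nu^2/(n\varepsilon^2)$.*

At the usual rate $\varepsilon\asymp\sqrt{\nu/n}$ this is $O(\nu)$. For fixed $\varepsilon$ it tends to zero as $n$ grows.

## VI. Limiting Information Usage via Nested Randomization

The Gibbs rule of [1] selects $t$ with probability proportional to $e^{\phi_t/\tau}$. Its single temperature must be low enough to cope with a large number of candidates. That makes it needlessly sensitive when it compares distant ones. We instead use a separate temperature at each scale and location.

Fix an admissible sequence attaining $\Gamma$ and ending in singletons. Give each non-singleton cell $A\in\mathcal A_k$ the temperature

$$\tau(A)=\frac{\varepsilon}{4\Gamma^{2/3}}\Big(\frac{\Delta(A)^2}{2^k}\Big)^{1/3}.$$

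Its *children* are the cells of $\mathcal A_{k+1}$ that it contains. Define values from the bottom up by

$$V(\{t\})=\phi_t,\qquad V(A)=\tau(A)\log\Big(\operatorname*{average}_{A'\text{ child of }A}e^{V(A')/\tau(A)}\Big).$$

The **nested Gibbs rule** starts at $M$. From a cell $A$ it moves to a child $A'$ with probability proportional to $e^{V(A')/\tau(A)}$, and it stops at a singleton $\{T\}$. Write $Q_\phi$ for the law of $T$, and put $B=16\Gamma^2/\varepsilon^2$.

**Lemma 1.** *For every $\phi\in\mathbb R^M$:*

*(i) $\sum_tQ_\phi(t)\phi_t\ge\max_t\phi_t-\varepsilon/2$.*

*(ii) Let $x_t$ be Euclidean vectors with $|x_s-x_t|\le d(s,t)$, and put $\phi_t(z)=\phi_t+\langle x_t,z\rangle$. Then for all $z$,*
$$\sum_tQ_{\phi(z)}(t)\,\big|\nabla_z\log Q_{\phi(z)}(t)\big|^2\le B.$$

*(iii) If $g:M\to\mathbb R$ is $\lambda$-Lipschitz, then $R_\alpha(Q_{\phi+g}\|Q_\phi)\le\alpha B\lambda^2/2$ for all $\alpha\ge1$.*

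The reason is that the derivative of $\log Q_\phi(T)$ is a martingale along the rule's own path. The sensitivities of the successive choices therefore add in squares, even when the noise at different scales is correlated.

## VII. Discussion

Two different functionals govern selection. The functional $\gamma_2$ controls how accurately one can select and how much bias this causes. The functional $\Gamma$ controls the cost of doing so with little information, replicably, or privately.

The characterization has two limits. For one known covariance, we have not closed the gap between $H^2$ and $\Gamma^2$, and we do not know whether the exact answer is determined up to constants by the metric's bi-Lipschitz class. Also, the rule visits every candidate, so it is impractical when $M$ is exponentially large and has no further structure.

## Appendix A. Overview of the Appendix

Appendix B proves the upper bounds, Appendix C the lower bounds, and Appendix D the results of Section V. We use the following published facts.

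**Fact 1** [1]. If each $\xi_t$ is centered and $\sigma$-sub-Gaussian, then $|\mathbf E\xi_T|\le\sigma\sqrt{2I(T;\xi)}$.

**Fact 2** [15]. If $\xi$ is centered and each $\xi_s-\xi_t$ is $\sigma d(s,t)$-sub-Gaussian, then $\mathbf E\max_t\xi_t\le C\sigma\gamma_2$. If $N$ centered jointly Gaussian variables have pairwise differences of standard deviation at least $r$, their expected maximum is at least $cr\sqrt{\log N}$ (Sudakov's inequality).

**Fact 3** (logarithmic Sobolev inequality [16]). If $Z$ has density $e^{-U}$ with $\nabla^2U\succeq\kappa\,\mathrm{Id}$ for some $\kappa>0$, then for smooth positive $q$,
$$\mathbf E[q(Z)\log q(Z)]-\mathbf Eq(Z)\log\mathbf Eq(Z)\le\frac1{2\kappa}\mathbf E\big[q(Z)|\nabla\log q(Z)|^2\big].$$

**Fact 4** (correlated sampling; see [2]). One can sample from all distributions on a finite set using a common seed, so that the samples from $Q$ and $Q'$ differ with probability at most $2\,\mathrm{TV}(Q,Q')$.

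**Fact 5** [17]. A subset of $\{-1,1\}^n$ with VC dimension $\nu$, under the metric $|s-t|/\sqrt n$, has $\log N(r)\le C\nu\log(4/r)$ for $r\le2$.

## Appendix B. Proofs of the Upper Bounds

### Proof of Lemma 1

For a point $t$, abbreviate $A_k=A_k(t)$ and $\beta_k=1/\tau(A_k)$. Sums over $k$ run over the non-singleton cells. The sequence $\beta_k$ is increasing, and the definition of $\tau$ gives

$$\sum_k2^k\tau(A_k)\le\frac\varepsilon4,\qquad\sum_k\beta_k^2\Delta(A_k)^2\le B.\tag{1}$$

*(i)* A cell $A\in\mathcal A_k$ has at most $2^{2^{k+1}}$ children. Hence $V(A)\ge V(A')-2\cdot2^k\tau(A)$ for each child $A'$. By (1), $V(M)\ge\max_t\phi_t-\varepsilon/2$.

The expected value of the chosen child equals $V(A)$ plus $\tau(A)$ times the Kullback–Leibler divergence of the choice from the uniform choice. It is therefore at least $V(A)$. Iterating gives $\sum_tQ_\phi(t)\phi_t\ge V(M)$.

*(ii)* For a scalar or vector function $g$ on $M$, let $\bar g(A)$ be the conditional mean of $g(T)$ given $T\in A$ under the rule. By induction from the singletons, $V(A)$ is a convex function of $\phi$, and its derivative in a direction $g$ is $\bar g(A)$. Up to a constant that does not depend on $\phi$,

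$$\log Q_\phi(t)=\sum_k\beta_k\big(V(A_{k+1})-V(A_k)\big).\tag{2}$$

It follows that
$$\nabla_z\log Q_{\phi(z)}(t)=\sum_k\beta_k\big(\bar x(A_{k+1})-\bar x(A_k)\big).$$
When $t$ is drawn from $Q_{\phi(z)}$, the summands are martingale differences, so they are orthogonal. Both conditional means lie in the convex hull of $\{x_s:s\in A_k\}$, so the $k$th summand has norm at most $\beta_k\Delta(A_k)$. Now apply (1).

*(iii)* Take conditional means under $Q_\phi$, and put
$$Y_t=\sum_k\beta_k\big(\bar g(A_{k+1})-\bar g(A_k)\big),\qquad e_k=V_{\phi+g}(A_k)-V_\phi(A_k)-\bar g(A_k).$$
Convexity gives $e_k\ge0$, and $e_k=0$ at a singleton. By (2) and summation by parts,

$$\log\frac{Q_{\phi+g}(t)}{Q_\phi(t)}-Y_t=\sum_k\beta_k(e_{k+1}-e_k)=-\beta_0e_0-\sum_{k\ge1}(\beta_k-\beta_{k-1})e_k\le0.$$

Under $Q_\phi$, the variable $Y_T$ is a sum of martingale differences. Given $A_k$, the $k$th difference lies in an interval of length $\lambda\beta_k\Delta(A_k)$. By (1), the squares of these lengths sum to at most $B\lambda^2$ on every path. Applying Hoeffding's lemma at each step gives $\mathbf Ee^{\alpha Y_T}\le e^{\alpha^2B\lambda^2/8}$.

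For $\alpha\ge2$ we conclude that
$$R_\alpha(Q_{\phi+g}\|Q_\phi)\le\frac{\alpha^2B\lambda^2}{8(\alpha-1)}\le\frac{\alpha B\lambda^2}4.$$
For $1\le\alpha\le2$, use $R_\alpha\le R_2\le B\lambda^2/2$. ∎

### Proof of Proposition 1(a)

Use the nested Gibbs rule. Since $\mathbf E\max_t\phi_t\ge\max_t\mu_t$, Lemma 1(i) bounds the regret by $\varepsilon/2+\mathbf E\max_t\xi_t$. In both models $\xi_s-\xi_t$ is $d(s,t)/\sqrt n$-sub-Gaussian. By Fact 2 the regret is at most $\varepsilon$.

In the Gaussian model, write $\xi_t=\langle x_t,Z\rangle$ with $Z\sim\mathcal N(0,\mathrm{Id}/n)$ and $|x_s-x_t|\le d(s,t)$. Apply Fact 3 with $\kappa=n$ to each function $z\mapsto Q_{\mu+\langle x,z\rangle}(t)$, and sum over $t$. The left sides sum to $I(T;Z)=I(T;\phi)$. Lemma 1(ii) then gives $I(T;\phi)\le B/(2n)$.

In the sample model, changing one record changes $\phi$ by a $(2/n)$-Lipschitz function. By Lemma 1(iii), the rule is $(2B/n^2)$-private. For any $\eta$-private rule, independence of the records gives

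$$I(T;D)\le\sum_{i=1}^nI\big(T;f_i\mid(f_j)_{j\ne i}\big)\le n\eta.\tag{3}$$

Indeed, each term is at most the average Kullback–Leibler divergence from the output law obtained by replacing $f_i$ with a fixed record. Hence $I(T;D)\le2B/n$. ∎

### Proof of sufficiency in Proposition 2

Let $M'$ be a maximal $\varepsilon/2$-separated subset. Since $\mu$ is 1-Lipschitz, restricting the choice to $M'$ adds at most $\varepsilon/2$ to the regret. If $M'$ is a single point, no data are needed. Otherwise run the nested Gibbs rule on $M'$ with target $\varepsilon/2$.

Each listed sample size ensures $\varepsilon/2\ge C\gamma_2(M')/\sqrt n$, because $\gamma_2(M')\le\min(\gamma_2,\Gamma_{\varepsilon/2})$. The information and privacy bounds just proved give the first and third rows.

For the second row, draw $T$ from $Q_\phi$ using Fact 4. Let $\bar Q=\mathbf EQ_\phi$. By the triangle inequality and Pinsker's inequality, two runs disagree with probability at most
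$$4\,\mathbf E\,\mathrm{TV}(Q_\phi,\bar Q)\le\sqrt{8I(T;D)}.$$
Now use the first row with $b=\rho^2/8$. ∎

## Appendix C. Proofs of the Lower Bounds

We find a large tree inside $M$, use it to build a family of distributions, and show that an accurate rule must vary quickly over this family.

### A. Finding a tree

A *separated tree* is a rooted tree whose leaves are distinct points of $M$. Each internal node $u$ has $N_u\ge2$ children and a label $r_u>0$, subject to two conditions:

- Leaves below different children of $u$ are at distance at least $r_u$.
- Every internal child $v$ of $u$ has $r_v\le r_u/2$.

The *size* of the tree is the minimum, over root-to-leaf paths, of $\sum_u(r_u\log N_u)^{2/3}$.

**Lemma 2.** *A $\delta$-separated space $M$ contains a separated tree of size at least $c\,\Gamma^{2/3}$ whose labels are all at least $\delta/2$.*

*Proof.* For nonempty $S\subseteq M$, let $F(S)$ be the largest size of a separated tree with leaves in $S$ and labels at least $\delta/2$. A single leaf has size zero. The function $F$ is monotone, and a tree with two leaves shows that $F(M)\ge c\Delta(M)^{2/3}$.

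*Growth.* Suppose $t_1,\dots,t_N$ are $a$-separated, with $N\ge2$, and $t_i\in S_i\subseteq\mathrm{Ball}(t_i,a/8)$. Put $a'=\max(a,\delta)$. The sets $S_i$ are at mutual distance at least $a'/2$. Any label of a tree in $S_i$ is at most $\Delta(S_i)\le a'/4$. We may therefore join their trees below a root labelled $a'/2$, which gives

$$F\Big(\bigcup_iS_i\Big)\ge\Big(\frac a2\log N\Big)^{2/3}+\min_iF(S_i).\tag{4}$$

*Partitions.* Put $b_j=16^{-j}\Delta(M)$. Every cell will carry an index $j$ and have diameter at most $2b_j$. Start with $\mathcal A_0=\mathcal A_1=\{M\}$ and index zero.

For $k\ge1$, split a cell $A\in\mathcal A_k$ of index $j$ as follows. Among its unassigned points, choose $t_i$ to maximize $F(A\cap\mathrm{Ball}(t_i,2b_{j+2}))$. The unassigned points within $b_{j+1}$ of $t_i$ form a cell of index $j+1$. Stop when $A$ is exhausted or $2^{2^k}-1$ cells have been formed. Any remaining points form one cell of index $j$. The resulting sequence is admissible.

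If $t$ lies in the remainder, then $t$ and the points $t_i$ are $b_{j+1}$-separated, and $t$ has the smallest local value of $F$ among them. Since $2b_{j+2}=b_{j+1}/8$, inequality (4) yields

$$F\big(A\cap\mathrm{Ball}(t,2b_{j+2})\big)\le F(A)-c\,(2^kb_j)^{2/3}.\tag{5}$$

*Summation.* Fix $t$. Let $j_k$ be the index of $A_k=A_k(t)$, and put $y_k=(2^kb_{j_k})^{2/3}$. At each step, either the index stays fixed and $y_{k+1}=2^{2/3}y_k$, or it increases by one and $y_{k+1}=y_k/4$. Once $2^{2^k}>m$, only the second case occurs.

Call $k$ a *peak* if $y_l\le2^{|l-k|/3}y_k$ for all $l$. For any $l$, a maximizer $k$ of $2^{-|l-k|/3}y_k$ is a peak, by the triangle inequality, and it satisfies $y_l\le2^{-|l-k|/3}y_k$. Consequently
$$\sum_ly_l\le C\sum_{k\text{ peak}}y_k.$$

At a peak $k\ge2$, the index stays fixed from $k-1$ to $k$ and increases from $k$ to $k+1$. So (5) applies to $A_{k-1}$, and such peaks are never adjacent.

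Let $2\le k<k'<k''$ be consecutive peaks. Then $k''-1\ge k'+1$ and $j_{k'+1}\ge j_k+2$. Hence $A_{k''-1}\subseteq A_{k-1}\cap\mathrm{Ball}(t,2b_{j_k+2})$, and (5) gives
$$c\,y_k\le F(A_{k-1})-F(A_{k''-1}).$$
For the last two peaks, (5) gives $c\,y_k\le F(A_{k-1})$. Telescoping along alternate peaks bounds their total by $CF(M)$. Peaks with $k\le1$ contribute at most $C\Delta(M)^{2/3}\le CF(M)$.

Since $\Delta(A_k)\le2b_{j_k}$ and $t$ was arbitrary, $\Gamma^{2/3}\le CF(M)$. ∎

### B. A hard family of distributions

Fix a separated tree of size $W$ with leaves in $M$. Give each edge from a node $u$ to a child the length $r_u/4$. Two leaves whose paths split at $u$ are then at tree distance at most $r_u$. So the identity map from the leaves, with metric $d$, into the metric tree is 1-Lipschitz.

This map extends to a 1-Lipschitz map $\pi$ on all of $M$, one point at a time. For a new point $t$, the balls of radius $d(s,t)$ around the existing images $\pi(s)$ intersect pairwise. Pairwise intersecting subtrees have a common point, which we take as $\pi(t)$.

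For each non-root node $v$, let $h_v(t)$ be the length of the part of the edge into $v$ that lies on the path from the root to $\pi(t)$. Then

$$\sum_v|h_v(s)-h_v(t)|\le d(s,t).\tag{6}$$

Let $G^1,\dots,G^n$ be independent $\mathcal N(\theta,\mathrm{Id})$ vectors indexed by the non-root nodes, with average $\bar G$.

- In the Gaussian model, take $\phi_t=\sum_vh_v(t)\bar G_v$.
- In the sample model, take the records $f_i(t)=\sum_vh_v(t)\,\mathrm{sign}(G^i_v)$.

By (6), both choices satisfy the assumptions of their model. In both,
$$\mu_t(\theta)=\sum_vh_v(t)\,\psi(\theta_v).$$
Here $\psi(x)=x$ in the Gaussian model. In the sample model $\psi(x)=2\Phi(x)-1$, where $\Phi$ is the standard normal distribution function. In either case $\psi$ is odd and increasing, with $\frac12\min(x,1)\le\psi(x)\le x$ for $x\ge0$.

**Lemma 3.** *Let $\theta\mapsto P_\theta$ be a continuously differentiable family of distributions on $M$. Suppose that $T\sim P_\theta$ has regret at most $\varepsilon$ under $\mu(\theta)$, for every $\theta$. In the sample model, assume also that all labels are at least $C\varepsilon$. Then*
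$$S:=\sup_\theta\sum_t|\nabla P_\theta(t)|\ge\frac{c\,W^{3/2}}\varepsilon.$$

*Proof.* We may assume $S<\infty$. Working down from the root, assign each internal node the weight
$$\omega_u=\min\Big\{(r_u\log N_u)^{2/3},\ W-\sum_{u'\text{ above }u}\omega_{u'}\Big\}.$$
The weights sum to exactly $W$ on every root-to-leaf path.

For a constant $a$ chosen below, put $s_u=a\,\omega_u^{1/4}r_u^{-1/2}$. Then

$$r_us_u\sqrt{\log N_u}\ge a\,\omega_u,\qquad r_u^2s_u^4=a^4\omega_u.\tag{7}$$

Draw the coordinates of $\theta$ independently, with $\theta_v\sim\mathcal N(0,s_u^2)$ when $v$ is a child of $u$.

*The best mean is large.* Among $N\ge2$ independent standard normals, with probability at least $c$ one exceeds $\sqrt{\log N}$ and another is below $-\sqrt{\log N}$. By symmetry, the expected maximum of $\psi(\theta_v)$ over the children of $u$ is half the expected range. It is therefore at least $c_0\min(s_u\sqrt{\log N_u},1)$, for a universal constant $c_0$.

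Descend the tree, always taking the child with the largest $\theta_v$. The coordinates below a node are independent of the event of reaching it. By (7),
$$\mathbf E\max_t\mu_t(\theta)\ge\frac{c_0}4\,\mathbf E\sum_{u\text{ on this path}}\min(a\omega_u,r_u).$$
In the Gaussian model the same bound holds without the minimum with $r_u$.

Take $a=8\varepsilon/(c_0W)$. In the sample model, the assumption on the labels gives $a\omega_u\le aW\le r_u$. In both models the right side equals $2\varepsilon$. The regret bound now implies $\mathbf E\mu_T\ge\varepsilon$.

*A slowly varying choice cannot achieve this.* Let $X\sim\mathcal N(0,s^2)$ have density $p$. For bounded $g$ with bounded derivative, integration by parts gives
$$\mathbf E[\psi(X)g(X)]=\mathbf E[\kappa(X)g'(X)],\qquad\kappa(x)=\frac1{p(x)}\int_x^\infty\psi(y)p(y)\,dy.$$
The function $\kappa$ is even. Since $0\le\psi(y)\le y$ for $y\ge0$, it satisfies $0\le\kappa\le s^2$. When $s=0$, take $\kappa=0$.

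Applying this in each coordinate,
$$\mathbf E\mu_T=\mathbf E\sum_t\sum_vh_v(t)\,\kappa_v(\theta_v)\,\partial_vP_\theta(t).$$
For each $t$, the numbers $h_v(t)$ vanish off a single root-to-leaf path, and $h_v(t)\le r_u/4$ when $v$ is a child of $u$. By (7), $\sum_vh_v(t)^2\kappa_v^2\le a^4W/16$. The Cauchy–Schwarz inequality gives

$$\varepsilon\le\mathbf E\mu_T\le\frac{a^2\sqrt W}4\,S=\frac{16\,\varepsilon^2}{c_0^2W^{3/2}}\,S.\qquad∎$$

### C. Proof of Proposition 1(b) and of necessity in Proposition 2

In the Gaussian model, apply Lemma 2 to $M$. In the sample model, apply it to a $C\varepsilon$-separated subset attaining $\Gamma_{C\varepsilon}$, with $C$ large enough that Lemma 3 applies at regret $4\varepsilon$. If that subset is a single point, there is nothing to prove. We obtain $W^{3/2}\ge c\Gamma$ or $W^{3/2}\ge c\Gamma_{C\varepsilon}$, respectively.

*Information.* Let $P_\theta$ be the law of the rule's output on the family above. It is smooth in $\theta$, and
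$$\nabla P_\theta(t)=\mathbf E_\theta\big[\mathbf 1\{T=t\}\,n(\bar G-\theta)\big].\tag{8}$$
Let $e_t$ be a unit vector in the direction of this gradient. Each variable $\langle e_t,n(\bar G-\theta)\rangle$ is $\sqrt n$-sub-Gaussian. The rule sees $G^1,\dots,G^n$ only through $D$, so Fact 1 and the data processing inequality give
$$\sum_t|\nabla P_\theta(t)|=\mathbf E_\theta\langle e_T,n(\bar G-\theta)\rangle\le\sqrt{2nI_\theta(T;D)}.$$
Lemma 3 yields
$$\sup_\theta I_\theta(T;D)\ge\frac{cW^3}{n\varepsilon^2}.\tag{9}$$
This proves Proposition 1(b) and the first row of Proposition 2.

*Privacy.* Combining (9) with (3) gives $n^2\eta\ge cW^3/\varepsilon^2$.

*Replicability.* Let $p_t(\theta,U)$ be the probability of output $t$ given the seed $U$. As in (8), $|\nabla p_t|\le\sqrt n$. Replicability implies
$$\mathbf E\big[1-\max_tp_t\big]\le\mathbf E\Big[1-\sum_tp_t^2\Big]\le\rho.$$
Hence $\max_tp_t<3/4$ with probability at most $4\rho$ over the seed.

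Choose a continuously differentiable function $\chi$ that vanishes on $[0,1/2]$, equals one on $[3/4,1]$, and has $0\le\chi'\le8$. Define
$$q_t(\theta)=\mathbf E_U\,\chi(p_t(\theta,U)),\qquad z(\theta)=\sum_tq_t(\theta),\qquad\tilde P_\theta(t)=q_t(\theta)/z(\theta).$$
Then $z\ge1-4\rho\ge1/2$. Since $\chi(p)\le2p$, we have $\tilde P_\theta\le4P_\theta$. So $\tilde P_\theta$ has regret at most $4\varepsilon$.

For each seed, at most one $t$ has $\chi'(p_t)\ne0$, and this requires $\max_tp_t<3/4$. Therefore $\sum_t|\nabla q_t|\le32\rho\sqrt n$, and
$$\sum_t|\nabla\tilde P_\theta(t)|\le\frac2z\sum_t|\nabla q_t|\le128\rho\sqrt n.$$
Lemma 3 gives $n\ge cW^3/(\varepsilon^2\rho^2)$. ∎

## Appendix D. Proofs for Section V

### Proof of Proposition 3

If $N(r)=2$, then $\Gamma\ge\Delta(M)\ge r\ge r\log N(r)$. If $N(r)>2$, choose $k$ with $2^{2^k}<N(r)\le2^{2^{k+1}}$. In any admissible sequence, some cell of $\mathcal A_k$ contains two points at distance at least $r$. So $\Gamma\ge2^kr\ge\frac12r\log N(r)$. This proves $\Gamma\ge H/2$.

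For the upper bounds, let $e_k=\inf\{r:N(r)\le2^{2^k}\}$. A maximal separated set gives a partition of $M$ into at most $2^{2^k}$ sets of diameter at most $2e_k$. Let $\mathcal A_{k+1}$ be the common refinement of the partitions for $0,\dots,k$. This sequence is admissible, so
$$\Gamma^{2/3}\le\Delta(M)^{2/3}+C\sum_k(2^ke_k)^{2/3}.$$
We have $\Delta(M)\le CH$ and $2^ke_k\le CH$, and $e_k=0$ once $2^{2^k}\ge m$. This gives the first upper bound.

For the second, write $e_k^{2/3}=\frac23\int_0^{e_k}r^{-1/3}dr$ and use $\sum_{k:e_k>r}2^{2k/3}\le C(\log N(r))^{2/3}$. The diameter term is absorbed because $N(r)\ge2$ for $r\le\Delta(M)$. ∎

### Proof of Proposition 4

Let $\xi'$ be an independent copy of $\xi$.

*(a)* For the upper bound, put $a=\varepsilon/w$ and select the largest entry of $\phi+\sqrt{a^2-1}\,\xi'$. The total noise $\zeta$ has the law of $a\xi$. The regret is at most $\mathbf E\zeta_T\le aw=\varepsilon$. Since $\mathbf E[\xi\mid\zeta]=\zeta/a^2$, the bias equals $\mathbf E\zeta_T/a^2$, which lies in $[0,w^2/\varepsilon]$.

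For the lower bound, draw $\mu=a\xi'$ with $a=2\varepsilon/w$. The regret bound gives $\mathbf E\mu_T\ge aw-\varepsilon=\varepsilon$. Since $\mathbf E[\xi\mid\phi]=\mathbf E[\mu\mid\phi]/a^2$, the average bias is at least $\varepsilon/a^2=w^2/(4\varepsilon)$.

*(b)* Choose $r$ with $r\log N(r)=H$, and an $r$-separated set of size $N(r)$. The space is covered by at most $N(2r)\le e^{H/(2r)}$ balls of radius $2r$. One of them contains an $r$-separated set $M'$ with $\log|M'|\ge H/(2r)$ and $\Delta(M')\le4r$. By Sudakov's inequality, $w'=\mathbf E\max_{t\in M'}\xi_t$ satisfies $w'^2\ge c\,rH/n$.

Draw $\mu=a\xi'-K\mathbf 1_{M\setminus M'}$ with $a=2\varepsilon/w'$. Fix $t_0\in M'$. Let $T'=T$ if $T\in M'$, and $T'=t_0$ otherwise. This replacement lowers the selected mean by at most $\max_t(a\xi'_t-a\xi'_{t_0}-K)_+$, whose expectation tends to zero as $K\to\infty$. The argument of (a) therefore gives
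$$\mathbf E\xi_{T'}\ge\frac{w'^2}{4\varepsilon}-o(1).$$

Let $I^*$ be the worst-case information usage of the rule. For each $\mu$, apply Fact 1 to the variables $\xi_t-\xi_{t_0}$, $t\in M'$. This gives $\mathbf E\xi_{T'}\le4r\sqrt{2I^*/n}$. Comparing the two bounds yields $I^*\ge cH^2/(n\varepsilon^2)$. ∎

### Proof of Corollary 1

Identify each classifier with its vector of predictions $t\in\{-1,1\}^n$, and use the metric $|s-t|/\sqrt n$. Fact 5 and Proposition 3 give $\Gamma\le C\nu$. The partitions in the proof of Proposition 3 also give $\gamma_2\le C\sqrt\nu$.

Let $Z_i$ be the label $Y_i$ plus independent $\mathcal N(0,2)$ noise. Apply the nested Gibbs rule to $\phi_t=\langle t,Z\rangle/n$. The error rate of $t$ is $(1-\mu_t)/2$, and $\xi_s-\xi_t$ is $\sqrt3\,d(s,t)/\sqrt n$-sub-Gaussian. The bound on excess error follows as in Proposition 1(a).

The negative log-density of $Z_i$ has second derivative $\frac12-\frac14\mathrm{Var}(Y_i\mid Z_i)\ge\frac14$. So Fact 3 applies to $Z/\sqrt n$ with $\kappa=n/4$. Lemma 1(ii) gives
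$$I(T;Y)\le I(T;Z)\le\frac{2B}n\le\frac{C\nu^2}{n\varepsilon^2}.\qquad∎$$
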